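\documentclass[conference,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\AvgD}{\mathrm{AvgD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Blahut--Arimoto mechanism is optimal up to constants\\ for metric privacy on finite spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geo-indistinguishability, and more generally metric privacy, is a standard way of protecting location data. The Blahut--Arimoto algorithm (BA) of rate-distortion theory is known to produce a mechanism with this guarantee. However, BA minimizes mutual information, an average quantity, and it has been unclear how it compares with the best mechanisms designed for the worst-case privacy constraint. We answer this question for every finite metric space and every prior, when privacy and error are measured in the same metric. Given the prior and $\epsilon$, BA produces one $6\epsilon$-private mechanism with the following property: for every radius $r$, its probability of erring by more than $6r$ is at most $6$ times the least probability with which an $\epsilon$-private mechanism errs by more than $r$. In this sense it is near-optimal for all nondecreasing functions of the error at once. More generally, with loss parameter $\beta>\epsilon$ and $\lambda=\beta/(\beta-\epsilon)$, BA is $2\beta$-private, the threshold for the factor on the radius is exactly $\max\{3,\lambda^2\}$, and the worst-case approximation ratio for the average error is exactly $\lambda$. It follows that the optimal trade-off between metric privacy and average error is given, up to universal factors in both, by the slope of Shannon's rate-distortion function. The bound on the average error extends, with explicit additive terms, to finitely many iterations of BA on an estimated prior.
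\end{abstract}

\section{Introduction}

Users of location-based services disclose where they are in return for useful information. To limit what can be learned about them, they can perturb their locations before sending them. The usual requirement on the perturbation is \emph{geo-indistinguishability} (geo-ind)~\cite{Andres}: two locations at distance $d$ must produce each report with probabilities that differ by a factor of at most $e^{\epsilon d}$. On a general metric space this is called \emph{metric privacy}~\cite{Broadening}, and on databases with the Hamming metric it is pure \emph{differential privacy} (DP)~\cite{Dwork}.

The perturbation lowers the \emph{quality of service} (QoS). For a given prior and loss function, the best private mechanism solves a linear program with $m^2$ variables and about $m^3$ constraints, where $m$ is the number of locations~\cite{Bordenabe}. The program is expensive, it says little about what determines the optimum, and it must be solved again whenever the loss changes.

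Information theory offers another route. The \emph{Blahut--Arimoto algorithm} (BA)~\cite{Blahut,Arimoto} minimizes the \emph{mutual information} (MI) between true and reported locations plus $\beta$ times their average distance, and the resulting mechanism happens to be $2\beta$-private~\cite{Mir,Oya}. Biswas and Palamidessi~\cite{PRIVIC} built their data collection method PRIVIC on this mechanism. They showed that it is \emph{elastic}, in that it draws reports towards frequently reported places, and they took geo-ind as the notion of privacy, with MI serving only as a tool for the construction.

This position raises a question. The optimality of BA is a statement about MI. If the real constraint is geo-ind, \emph{how far is BA from the best mechanism?} For DP, Wang, Ying and Zhang~\cite{WYZ} noted that the work of Mir~\cite{Mir} leaves this open, and they gave a bound that depends on how close to uniform the prior is. There are reasons to expect a large gap in general. MI discounts rare locations, whereas geo-ind constrains every pair of locations. Moreover, BA sees only the average error, whereas a service may care about rare large errors.

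We show that the gap is a constant, independent of the number of locations, the dimension, the prior and the loss.

\subsubsection*{Contributions}
All our results concern a finite metric space that contains both the true and the reported locations, with privacy and error measured in the same metric. For $\beta>\epsilon$ let $\lambda=\beta/(\beta-\epsilon)$.
\begin{enumerate}
\item We prove that the BA mechanism for the true prior competes with every $\epsilon$-private mechanism at every radius (Theorem~\ref{th:main}). For each $\kappa>\max\{3,\lambda^2\}$ there is a $K$, depending only on $\kappa$ and $\lambda$, such that
\[
\PP[\text{error of BA}>\kappa r]\le K\,\PP[\text{error of the competitor}>r]\qquad\text{for all } r\ge0 .
\]
For $\beta=3\epsilon$ one can take $\kappa=K=6$. The mechanism is the same for all radii and needs no remapping.

\item We prove that the average error $D_\beta$ of BA and the optimum $\OPT(\epsilon)$ of the linear program satisfy
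\[
\OPT(2\beta)\le D_\beta\le\lambda\,\OPT(\epsilon)
\]
(Theorem~\ref{th:mean}). This characterizes the privacy-distortion trade-off, up to constant factors in both coordinates, by the slope of the rate-distortion function. With additive terms, the upper bound also covers truncated BA on an estimated prior, which is how PRIVIC uses it (Corollary~\ref{cor:privic}).

\item We prove that every $\epsilon$-private mechanism is matched at every single location, up to a factor $2\lambda-1$ on the distance, by a $2\beta$-private elastic mechanism with a suitably chosen mass (Theorem~\ref{th:elastic}).

\item We prove that, over general finite metric spaces, the condition $\beta>\epsilon$, the constants $\max\{3,\lambda^2\}$ and $\lambda$, and the factor $2$ in the privacy level are all best possible (Theorem~\ref{th:sharp} and Proposition~\ref{prop:two}).
\end{enumerate}

\subsubsection*{Related Work}
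Mir~\cite{Mir} observed that the channel attaining the rate-distortion function is an exponential mechanism~\cite{MT} and hence private. Oya et al.~\cite{Oya} introduced it for location privacy and proved its geo-ind. These results give the easy inequality $\OPT(2\beta)\le D_\beta$. The closest converse we know is that of Wang et al.~\cite{WYZ}. For the Hamming metric and a prior-dependent range of small distortions, they place the DP level of this channel within an additive $\epsilon_X$ of the optimum, where $\epsilon_X$ is the largest log-ratio of the prior on neighboring databases. This quantity is infinite as soon as one database has probability zero. Their comparison is at equal distortion. Ours allows a constant factor in the distortion, and in return it holds for every prior, metric and slope. Kalantari et al.~\cite{KSS} also compare DP and MI under Hamming distortion.

For the worst-case error over all inputs, Kleinberg and Ligett~\cite{KL} studied when the exponential mechanism with some base measure gives nontrivial utility, and Boedihardjo et al.~\cite{BSV} related the best accuracy to packing numbers. Such bounds do not see the prior, which can make the optimum arbitrarily smaller. Asi and Duchi~\cite{AD} proved instance-optimality results against unbiased mechanisms and local minimax benchmarks. Our competitors may be tailored to both the prior and the loss. Another line of work makes the linear program cheaper by reducing its constraints or decomposing it~\cite{Bordenabe,Imola,DISTA}.

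Ghosh et al.~\cite{GRS} showed that for a counting query one mechanism, followed by a user-specific remapping, is exactly optimal for all priors and monotone losses. Brenner and Nissim~\cite{BN} showed that this fails for most other queries. Theorem~\ref{th:main} gives a different kind of universality, which is approximate and requires the prior but holds on every finite metric space.

Our proofs start from the classical optimality conditions of BA~\cite{Blahut}. Using such conditions to compare a log-optimal solution with an arbitrary rival goes back to Bell and Cover~\cite{BC}. As $\beta\to0$, our Lemma~\ref{lem:key} becomes a majority property of the geometric median, of the kind used by Minsker~\cite{Minsker}. Building the candidates of an exponential mechanism from the outputs of a private algorithm appears in Beimel et al.~\cite{BNS}.

\subsubsection*{Plan of the paper}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} presents the main theorem. Section~\ref{sec:slope} treats the average error and the consequences for PRIVIC. Section~\ref{sec:elastic} studies elastic mechanisms with arbitrary mass. Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app:proofs}.

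\section{Preliminaries}\label{sec:prelim}

Throughout, $(\X,d)$ is a metric space with $m<\infty$ points. The true location $X$ has distribution $\pi$, which need not have full support. A \emph{mechanism} is a stochastic matrix $\M$ on $\X\times\X$, where $\M_{xz}$ is the probability of reporting $z$ from $x$. We write $\M_x$ for the row of $x$, seen as a distribution. Logarithms are natural.

\subsection{Notions of privacy}

\begin{definition}[Metric privacy~\cite{Broadening}]
$\M$ is \emph{$\epsilon$-private} if $\M_{xz}\le e^{\epsilon d(x,x')}\M_{x'z}$ for all $x,x',z\in\X$.
\end{definition}

The constraint applies to all locations, including those of prior probability zero. For a subset of the Euclidean plane it is geo-ind.

\begin{definition}[KL-privacy]
$\M$ is \emph{$\epsilon$-KL-private} if $\KL(\M_x\|\M_{x'})\le\epsilon\,d(x,x')$ for all pairs $x,x'\in\X$, where $\KL$ is the Kullback--Leibler divergence.
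\end{definition}

Every $\epsilon$-private mechanism is $\epsilon$-KL-private.

\subsection{Notions of utility}

\begin{definition}[Average distortion]
The \emph{average distortion} of $\M$ is $\AvgD(\M)=\sum_{x,z}\pi(x)\M_{xz}d(x,z)$. Its minimum over the $\epsilon$-private mechanisms is $\OPT(\epsilon)$. The best privacy level at distortion $D$ is $\epsilon^*(D)=\inf\{\epsilon>0:\OPT(\epsilon)\le D\}$.
\end{definition}

\begin{definition}[Monotone loss]
A \emph{monotone loss} is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$. Reporting $z$ from $x$ costs $\phi(d(x,z))$.
\end{definition}

\begin{definition}[Earth mover's distance]
$\EMD(\pi,\pi')$ is the minimum of $\EE\,d(X,X')$ over all couplings of $X\sim\pi$ and $X'\sim\pi'$.
\end{definition}

\subsection{Optimizing MI against QoS}

\begin{definition}[Elastic mechanism]
For $\beta>0$ and a distribution $c$ on $\X$, the \emph{elastic mechanism with mass $c$} is
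\[
\C^c_{xy}=\frac{c(y)e^{-\beta d(x,y)}}{S_c(x)},\qquad S_c(x)=\sum_{z}c(z)e^{-\beta d(x,z)} .
\]
\end{definition}

This is the exponential mechanism~\cite{MT} with base measure $c$, and the name follows~\cite{Elastic,PRIVIC}. By the triangle inequality $\log S_c$ is $\beta$-Lipschitz, so $\C^c$ is $2\beta$-private for every $c$.

\begin{definition}[BA mechanism]
Let
\[
F(c)=-\sum_x\pi(x)\log S_c(x),\qquad G_c(z)=\sum_x\pi(x)\frac{e^{-\beta d(x,z)}}{S_c(x)} .
\]
A \emph{BA mechanism} with \emph{loss parameter} $\beta$ is $\C^{\hat c}$, where $\hat c$ is any minimizer of $F$ over distributions. We write $D_\beta$ for its average distortion.
\end{definition}

\begin{remark}
BA starts from the uniform $c_0$ and iterates $c_{t+1}(y)=\sum_x\pi(x)\C^{c_t}_{xy}=c_t(y)G_{c_t}(y)$. The iterates converge to a minimizer of $F$~\cite{Csiszar}. A BA mechanism minimizes $I(X;Y)+\beta\,\EE\,d(X,Y)$ over all mechanisms, so $-\beta$ is the slope of a supporting line of the rate-distortion function at $D_\beta$~\cite{Blahut}. If $F$ has several minimizers, our guarantees hold for each of them.
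\end{remark}

We use the following classical facts, whose short proofs are recalled in the appendix.

\begin{lemma}[\cite{Blahut,Boukris}]\label{lem:kkt}
(i) A distribution $c$ minimizes $F$ if and only if $G_c(z)\le1$ for all $z$. In that case $G_c(y)=1$ whenever $c(y)>0$, and every minimizer is supported on $\{z:G_c(z)=1\}$.
(ii) The iterates satisfy $F(c_t)-\min F\le(\log m)/t$ for $t\ge1$.
\end{lemma}

For $\epsilon,\beta>0$ we write $\theta=\epsilon/\beta$. We set $\lambda=1/(1-\theta)=\beta/(\beta-\epsilon)$ if $\beta>\epsilon$, and $\lambda=\infty$ otherwise.

\section{Optimality of BA for all monotone losses}\label{sec:main}

Let $Y$ be the report of a BA mechanism on input $X$, and let $Z$ be the report of a competing mechanism $\M$ on the same input. We take $Y$ and $Z$ to be independent given $X$.

\begin{theorem}\label{th:main}
Let $\beta>\epsilon>0$ and $0<\delta<1-\theta$, and put
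\[
\kappa=\max\left\{2+\frac1{1-\delta},\ \frac{1-\delta}{(1-\delta-\theta)^2}\right\},\qquad K=\frac2\delta .
\]
For every finite metric space, every prior, every $\epsilon$-private $\M$ and every $r\ge0$,
\begin{equation}\label{eq:main}
\PP[d(X,Y)>\kappa r]\le K\,\PP[d(X,Z)>r].
\end{equation}
The inequality also holds with both sides conditioned on $Y=y$, for every $y$ with $\PP[Y=y]>0$.
\end{theorem}

For example, $(\kappa,K)$ can be $(12,8)$ for $\beta=2\epsilon$, $(6,6)$ for $\beta=3\epsilon$, and $(4,4)$ for $\beta=7\epsilon$. As $\delta\to0$, the factor $\kappa$ tends to $\max\{3,\lambda^2\}$.

\begin{corollary}\label{cor:loss}
Under the hypotheses of Theorem~\ref{th:main}, every monotone loss $\phi$ satisfies
\[
\EE\,\phi\big(d(X,Y)/\kappa\big)\le K\,\EE\,\phi\big(d(X,Z)\big).
\]
In particular, $\EE\,d(X,Y)^k\le K\kappa^k\,\EE\,d(X,Z)^k$ for all $k>0$. Moreover, $\PP[Y\ne X]\le2\lambda\,\PP[Z\ne X]$.
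\end{corollary}

The competitor may be chosen after $\phi$, while BA is the same for every $\phi$. Thus one report serves an application that needs the exact cell, one that needs a small mean squared error, and one that only needs to avoid very large errors.

The proof reads BA backwards, from a report $y$ to the posterior on the true location. This is the direction suggested by the duality between BA and the iterative Bayesian update described in~\cite{PRIVIC}. The key step is that no rival location is much better than $y$ on nearly all of the posterior, even if the gains are weighted exponentially.

\begin{lemma}\label{lem:key}
Let $\PP[Y=y]>0$, let $\rho$ be the law of $X$ given $Y=y$, and let $0<\delta<1$. Put $h(x,z)=\beta\big((1-\delta)d(x,y)-d(x,z)\big)$. Then for every $z\in\X$,
\[
\sum_{x:\ h(x,z)>0}\rho(x)\,e^{h(x,z)}\le1-\frac\delta2 .
\]
\end{lemma}

Since $y$ is itself a location, it can be fed to the competitor. Privacy keeps each row $\M_x$ within a factor $e^{\epsilon d(x,y)}$ of the single row $\M_y$, and for distant $x$ the weight in Lemma~\ref{lem:key} absorbs this factor. To serve the users far from $y$, the competitor must therefore give $\M_y$ substantial mass far from $y$. By privacy again, that mass causes errors for the users near $y$.

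\section{Privacy and the slope of the rate-distortion function}\label{sec:slope}

\subsection{Average distortion: BA vs the linear program}

For the average distortion a different argument gives the exact constant. It needs only KL-privacy of the competitor.

\begin{theorem}\label{th:mean}
Let $\beta>\epsilon>0$. For every finite metric space, every prior, every $\epsilon$-KL-private $\M$ and every distribution $c$,
\begin{equation}\label{eq:mean}
\AvgD(\C^c)\le\lambda\,\AvgD(\M)+\frac{F(c)-\min F}{\beta-\epsilon}.
\end{equation}
In particular, $\OPT(2\beta)\le D_\beta\le\lambda\,\OPT(\epsilon)$.
\end{theorem}

\begin{corollary}\label{cor:slope}
For every finite metric space, every prior and every $\epsilon>0$,
\[
\tfrac12D_{2\epsilon}\le\OPT(\epsilon)\le D_{\epsilon/2}.
\]
If a BA mechanism with loss parameter $\beta$ has average distortion $D$, then for all $0<D'<D$,
\[
\epsilon^*(D)\le2\beta\le\frac{2D}{D-D'}\,\epsilon^*(D').
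\]
\end{corollary}

On databases with the Hamming metric, this answers the question of~\cite{Mir,WYZ} up to constants for every prior, however correlated the records are. The DP level of the BA mechanism at distortion $D$ is at most four times the best level attainable at distortion $D/2$.

\begin{remark}
Taking $\beta=2\epsilon$ in Theorem~\ref{th:mean} shows that, for a given prior, any $\epsilon$-KL-private mechanism can be replaced by a $4\epsilon$-private one with at most twice the average distortion. So for this task, bounding the expected privacy loss between all pairs of locations saves only constant factors over bounding the worst-case loss.
\end{remark}

\subsection{Truncated BA on an estimated prior}

PRIVIC runs finitely many iterations of BA, on an estimate of the prior obtained from earlier reports. Theorem~\ref{th:mean} tolerates both approximations.

\begin{corollary}\label{cor:privic}
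Let $\beta>\epsilon>0$, and let $c_t$ be the result of $t\ge1$ iterations of BA from the uniform distribution, computed with any distribution $\hat\pi$ in place of $\pi$. Then $\C^{c_t}$ is $2\beta$-private and, under the true prior $\pi$,
\[
\AvgD(\C^{c_t})\le\lambda\left(\OPT(\epsilon)+2\,\EMD(\pi,\hat\pi)+\frac{\log m}{\beta t}\right).
\]
\end{corollary}

The term $\EMD(\pi,\hat\pi)$ is the measure of statistical utility used in~\cite{PRIVIC}. Hence the accuracy that the collector has reached in one cycle controls the users' QoS in the next. We make no claim here about how fast that accuracy improves.

An iteration takes $O(m^2)$ arithmetic operations. With a known prior and $0<\eta\le1$, we thus obtain a $4\epsilon$-private mechanism of average distortion at most $2\,\OPT(\epsilon)+\eta/\epsilon$ in $O(\eta^{-1}m^2\log m)$ operations. For fixed $\eta$ this is nearly linear in the size of the distance matrix.

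\section{Elastic mechanisms with arbitrary mass}\label{sec:elastic}

The guarantees above average over the users. A designer may instead have a separate requirement for each location. If the mass can be chosen freely, the elastic form is still sufficient.

\begin{theorem}\label{th:elastic}
Let $\beta>\epsilon>0$, let $\M$ be $\epsilon$-private, and let $c$ be a stationary distribution of $\M$, that is, $c\M=c$. Then for every $x\in\X$ and $r\ge0$,
\[
\C^c_x\big(\{y:d(x,y)>(2\lambda-1)r\}\big)\le\M_x\big(\{z:d(x,z)>r\}\big).
\]
\end{theorem}

A stationary distribution always exists because $\X$ is finite. Here the mass depends on $\M$ and no prior is involved, whereas in Theorem~\ref{th:main} it depends on the prior and not on $\M$.

\section{Limits of the guarantees}\label{sec:limits}

The constants in Sections~\ref{sec:main} and~\ref{sec:slope} cannot be improved over general finite metric spaces.

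\begin{theorem}\label{th:sharp}
Fix $\epsilon,\beta,K>0$.
\begin{enumerate}
\item[(a)] For every $0<\kappa<\max\{3,\lambda^2\}$, inequality~\eqref{eq:main} fails for some finite metric space, prior, $\epsilon$-private mechanism and radius.
\item[(b)] For every $\alpha_0<\lambda$, some finite metric space and prior have $D_\beta>\alpha_0\,\OPT(\epsilon)$.
\item[(c)] If $\epsilon<2\beta$, some prior on three collinear points has $\OPT(\epsilon)>K D_\beta$.
\end{enumerate}
\end{theorem}

Since $\lambda=\infty$ for $\beta\le\epsilon$, parts (a) and (b) show that the condition $\beta>\epsilon$ is necessary. The privacy level that we guarantee is therefore more than twice that of the competitor. The factor $2$ cannot be lowered by tuning the mass or the loss parameter, nor by a finer privacy analysis.

\begin{proposition}\label{prop:two}
Let $0<\epsilon'<2\epsilon$ and $K>0$. There is a prior on three collinear points for which no elastic mechanism, whatever its $c$ and $\beta$, is $\epsilon'$-private and has average distortion at most $K\,\OPT(\epsilon)$.
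\end{proposition}

Finally, BA needs the prior, which is the reason why PRIVIC has to learn it. A standard expander argument shows that this need is real, even if reports may be remapped afterwards.

\begin{proposition}\label{prop:prior}
For all $\epsilon,\epsilon',K>0$ there is a finite metric space with the following property. For every $\epsilon'$-private mechanism $\mathcal N$ there is a prior such that $\AvgD(\mathcal N\mathcal R)>K\,\OPT(\epsilon)$ for every stochastic matrix $\mathcal R$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

BA is designed to trade MI against the average error. We have shown that, on every finite metric space and for every prior, it also solves the design problem of metric privacy for all monotone losses of the distance at once, up to constant factors in the privacy level, the distance and the loss. We have determined the exact threshold for the factor on the distance and the exact ratio for the average error. This justifies the use of MI as a tool for constructing geo-indistinguishable mechanisms, whether or not one accepts MI as a measure of privacy.

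Two questions remain. The spaces behind parts (a) and (b) of Theorem~\ref{th:sharp} are not Euclidean, so the constants may be smaller in the plane. Also, our proofs rely on privacy and error being measured in the same metric, and we do not know what replaces BA when they are not.

\appendices
\section{Proofs}\label{app:proofs}

Replacing $d$ by $\beta d$ turns the loss parameter into $1$ and turns $\epsilon$-privacy into $\theta$-privacy. We use this normalization in the proofs of Lemma~\ref{lem:key}, Theorem~\ref{th:main} and Theorem~\ref{th:sharp}.

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
(i) $F$ is convex with partial derivatives $-G_c(z)$, and $\sum_zc(z)G_c(z)=1$. Its derivative at $c$ towards the point mass at $z$ is therefore $1-G_c(z)$, which must be nonnegative at a minimizer. Conversely, by convexity every distribution $c'$ satisfies
\[
F(c')\ge F(c)+\sum_zc'(z)\big(1-G_c(z)\big).
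\]
If $G_c\le1$, this shows that $c$ is a minimizer and that every minimizer, including $c$, is supported on $\{G_c=1\}$.

(ii) We have $S_{c_{s+1}}(x)/S_{c_s}(x)=\sum_y\C^{c_s}_{xy}G_{c_s}(y)$. By Jensen's inequality, $F(c_s)-F(c_{s+1})\ge\KL(c_{s+1}\|c_s)\ge0$. Let $\hat c$ be a minimizer and $Y$ the report of $\C^{\hat c}$. By (i), $Y$ has law $\hat c$, and $G_{c_s}(y)=\EE[S_{\hat c}(X)/S_{c_s}(X)\mid Y=y]$ when $\hat c(y)>0$. Jensen's inequality gives
\[
\sum_y\hat c(y)\log\frac{c_{s+1}(y)}{c_s(y)}=\EE\log G_{c_s}(Y)\ge F(c_s)-F(\hat c).
\]
Summed over $0\le s<t$, the left side is at most $\log m$ and the right side is at least $t\,(F(c_t)-F(\hat c))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\beta=1$. By Lemma~\ref{lem:kkt}, $\PP[Y=y]=\hat c(y)G_{\hat c}(y)=\hat c(y)$, so $\rho(x)=\pi(x)e^{-d(x,y)}/S_{\hat c}(x)$. If $z=y$ the sum is empty, so let $s=d(y,z)>0$. Write $u=d(x,y)$ and $v=d(x,z)$. Then
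\[
\sum_x\rho(x)e^{u-v}=G_{\hat c}(z)\le1 .
\]
Consequently the function
\[
f(x)=\frac{e^{u-v}-e^{-s}}{1-e^{-s}}=1+\frac{e^{u-v}-1}{1-e^{-s}}
\]
satisfies $\sum_x\rho(x)f(x)\le1$. It is nonnegative because $v\le u+s$.

Suppose that $h=(1-\delta)u-v>0$. Then $u>v$, and $s\le u+v$ gives
\[
f(x)\ge1+\frac{e^{u-v}-1}{1-e^{-u-v}}=\frac{e^{2u}-1}{e^{u+v}-1}.
\]
Since $e^h\ge1$, and since $t\mapsto e^t-1$ is convex and vanishes at $0$,
\[
e^h(e^{u+v}-1)\le e^{(2-\delta)u}-1\le\Big(1-\frac\delta2\Big)(e^{2u}-1).
\]
Thus $e^{h}\le(1-\delta/2)f(x)$ whenever $h>0$. Summing against $\rho$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\beta=1$. It suffices to prove the conditional statement, since averaging over $y$ gives~\eqref{eq:main}. Fix $y$ and let $\rho$ be its posterior. Given $Y=y$, the pair $(X,Z)$ has law $P(x,z)=\rho(x)\M_{xz}$. Write
\[
u=d(x,y),\qquad v=d(x,z),\qquad \sigma=1-\delta,\qquad h=\sigma u-v,\qquad p=P(v>r).
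\]
Note that $\sigma>\theta$. Privacy, applied to the inputs $x$ and $y$, gives
\begin{equation}\label{eq:priv}
e^{-\theta u}\M_{yz}\le\M_{xz}\le e^{\theta u}\M_{yz}.
\end{equation}
Define the radii
\[
a_0=\frac r\sigma,\qquad a=\frac r{\sigma-\theta},\qquad b=\kappa r .
\]
Then $a_0\le a$. By the choice of $\kappa$,
\begin{equation}\label{eq:b}
b\ge a_0+2r\qquad\text{and}\qquad(\sigma-\theta)b\ge\sigma a=r+\theta a .
\end{equation}
We must show that $\rho(u>b)\le2p/\delta$. Let $T=\{z:d(y,z)>a_0+r\}$ and $\tau=\M_y(T)$.

\emph{Step 1: a hybrid mechanism.} Let $H_x=\M_y$ if $u\le a$, and $H_x=\M_x$ if $u>a$. Let $\tilde P(x,z)=\rho(x)H_{xz}$. By~\eqref{eq:priv}, $H_{xz}\le e^{\theta a}\M_{xz}$ for all $x$ and $z$, so
\begin{equation}\label{eq:hyb}
\tilde P(v>r)\le e^{\theta a}p .
\end{equation}
Consider a pair with $u>a_0$ and $v\le r$. It has $h>0$, and we claim that $H_{xz}\le e^h\M_{yz}$. This is clear if $u\le a$. If $u>a$, then $\theta u\le\sigma u-r\le h$, and the claim follows from~\eqref{eq:priv}. Applying Lemma~\ref{lem:key} for each $z$,
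\[
\tilde P(u>a_0,\ v\le r)\le\sum_z\M_{yz}\sum_{x:\,h>0}\rho(x)e^h\le1-\frac\delta2 .
\]
Passing to the complement,
\begin{equation}\label{eq:mass}
\rho(u\le a_0)+\tilde P(u>a_0,\ v>r)\ge\frac\delta2 .
\end{equation}

\emph{Step 2: mass on $T$ causes errors.} If $u\le a_0$, then $H_x=\M_y$, and every $z\in T$ has $v>r$ by the triangle inequality. Hence $\tilde P(u\le a_0,\ v>r)\ge\tau\,\rho(u\le a_0)$. Using $\tau\le1$ and~\eqref{eq:mass},
\[
\tilde P(v>r)\ge\tau\Big(\rho(u\le a_0)+\tilde P(u>a_0,\ v>r)\Big)\ge\frac{\tau\delta}2 .
\]
Together with~\eqref{eq:hyb} this gives
\begin{equation}\label{eq:tau}
e^{-\theta a}\tau\le\frac{2p}\delta .
\end{equation}

\emph{Step 3: serving distant users requires mass on $T$.} Consider a pair with $u>b$ and $v\le r$. By the first inequality in~\eqref{eq:b}, $d(y,z)\ge u-v>a_0+r$, so $z\in T$. By the second,
\[
h\ge\theta u+(\sigma-\theta)u-r>\theta u+\theta a .
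\]
So $h>0$, and~\eqref{eq:priv} gives $\M_{xz}\le e^{-\theta a}e^h\M_{yz}$. By Lemma~\ref{lem:key} and~\eqref{eq:tau},
\[
P(u>b,\ v\le r)\le e^{-\theta a}\sum_{z\in T}\M_{yz}\sum_{x:\,h>0}\rho(x)e^h
\le\Big(1-\frac\delta2\Big)e^{-\theta a}\tau\le\Big(\frac2\delta-1\Big)p .
\]
Adding $P(u>b,\ v>r)\le p$ yields $\rho(u>b)\le2p/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Let $U=d(X,Y)/\kappa$ and $V=d(X,Z)$. By~\eqref{eq:main}, $\PP[U\in J]\le K\,\PP[V\in J]$ for $J=(r,\infty)$. The same holds for $J=[r,\infty)$, by a limit from the left if $r>0$ and because $K\ge1$ if $r=0$. Every nonempty set $\{\phi>t\}$ has one of these two forms. Integrating over $t\ge0$ gives the first claim, and $\phi(s)=s^k$ gives the second. For the third, take $r=0$ in~\eqref{eq:main} and let $\delta$ increase to $1-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
We compare $c$ with the distribution $c'=c\M$ obtained by passing it through the competitor. All rows of $\M$ have the same support, since their divergences are finite, and we let $z$ range over this support. For each $x$,
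\[
\frac{S_{c'}(x)}{S_c(x)}=\sum_{y,z}\frac{c(y)\M_{yz}e^{-\beta d(x,z)}}{S_c(x)}
=\sum_{y,z}\C^c_{xy}\M_{xz}\cdot\frac{\M_{yz}}{\M_{xz}}\,e^{\beta d(x,y)-\beta d(x,z)} .
\]
The weights $\C^c_{xy}\M_{xz}$ sum to one over $(y,z)$. By Jensen's inequality and KL-privacy,
\begin{align*}
\log\frac{S_{c'}(x)}{S_c(x)}
&\ge\sum_y\C^c_{xy}\big(\beta d(x,y)-\KL(\M_x\|\M_y)\big)-\beta\sum_z\M_{xz}d(x,z)\\
&\ge(\beta-\epsilon)\sum_y\C^c_{xy}d(x,y)-\beta\sum_z\M_{xz}d(x,z).
\end{align*}
Averaging over $x\sim\pi$ gives
\[
(\beta-\epsilon)\AvgD(\C^c)-\beta\,\AvgD(\M)\le F(c)-F(c')\le F(c)-\min F,
\]
which is~\eqref{eq:mean}. Taking $c=\hat c$ and an optimal $\epsilon$-private $\M$ gives $D_\beta\le\lambda\,\OPT(\epsilon)$. Finally, $\OPT(2\beta)\le D_\beta$ because $\C^{\hat c}$ is $2\beta$-private.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slope}]
The lower bound on $\OPT(\epsilon)$ is Theorem~\ref{th:mean} with $\beta=2\epsilon$. The upper bound, and the inequality $\epsilon^*(D)\le2\beta$, follow from the privacy of BA. Now suppose that $\OPT(\epsilon)\le D'$. Either $\epsilon\ge\beta$, or Theorem~\ref{th:mean} gives $(\beta-\epsilon)D\le\beta D'$. In both cases $\epsilon\ge\beta(D-D')/D$. Take the infimum over such $\epsilon$.
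\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:privic}]
Every elastic mechanism is $2\beta$-private. Let $\hat F$ be defined as $F$, with $\hat\pi$ in place of $\pi$. Since $\log S_c$ is $\beta$-Lipschitz, $|F(c)-\hat F(c)|\le\beta\,\EMD(\pi,\hat\pi)$ for every $c$. Applying Lemma~\ref{lem:kkt}(ii) to $\hat F$, we get
\[
F(c_t)-\min F\le2\beta\,\EMD(\pi,\hat\pi)+\frac{\log m}t .
\]
Substitute this in~\eqref{eq:mean}, with $\M$ an optimal $\epsilon$-private mechanism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:elastic}]
Fix $x$ and $r$. Let $B=\{y:d(x,y)\le r\}$ and $R=(2\lambda-1)r$, so that $R\ge r$ and $(\beta-\epsilon)R=(\beta+\epsilon)r$. Let $p=\M_x(\X\setminus B)$ and $q=\C^c_x(\{y:d(x,y)>R\})$. By stationarity, the flow out of $B$ equals the flow into $B$:
\[
\sum_{y\in B}c(y)\M_y(\X\setminus B)=\sum_{y\notin B}c(y)\M_y(B).
\]
By privacy, the left side is at most
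\[
p\sum_{y\in B}c(y)e^{\epsilon d(x,y)}\le p\,e^{(\beta+\epsilon)r}S_c(x)\,\C^c_x(B)\le p(1-q)\,e^{(\beta+\epsilon)r}S_c(x),
\]
and the right side is at least
\[
(1-p)\sum_{y:\,d(x,y)>R}c(y)e^{-\epsilon d(x,y)}\ge(1-p)q\,e^{(\beta-\epsilon)R}S_c(x).
\]
Hence $(1-p)q\le p(1-q)$, that is, $q\le p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $\beta=1$. We first describe a family of spaces.

\emph{The family.} Let $r\ge1$. The space consists of a center $o$ and finitely many clusters $A_i$, each with $n=\lceil e^r\rceil$ points. Distinct points of one cluster are at distance $r$. Points of $A_i$ are at distance $u_i\ge r$ from $o$, and at distance $u_i+u_j$ from points of $A_j$ for $j\ne i$. This is a metric. The prior spreads mass $w_i$ uniformly over $A_i$, where $\sum_iw_i=1$. Assume that
\begin{equation}\label{eq:family}
w_ie^{u_i-r}\le\tfrac14\ \text{ for all } i,\qquad\sum_ie^{-\theta u_i}\le1 .
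\end{equation}
Let $c$ be the point mass at $o$. Then $G_c(o)=1$, and for $z\in A_i$,
\[
G_c(z)=\sum_x\pi(x)e^{d(x,o)-d(x,z)}\le\frac{w_i}ne^{u_i}+w_ie^{u_i-r}+e^{-u_i}\le\frac14+\frac14+\frac1e<1 .
\]
By Lemma~\ref{lem:kkt}, the only BA mechanism is the one that always reports $o$.

For the competitor, pick a point $z_i\in A_i$ for each $i$. By~\eqref{eq:family} there is a distribution $\nu$ on these points with $\nu(z_i)\ge e^{-\theta u_i}$. Let $\M_o=\nu$. From $x\in A_i$, let $\M$ sample from $\nu$ with probability $e^{-\theta u_i}$, and report $z_i$ otherwise. Then
\[
e^{-\theta u_i}\nu(z)\le\M_{xz}\le e^{\theta u_i}\nu(z)\qquad\text{for all } x\in A_i \text{ and all } z,
\]
where the upper bound at $z=z_i$ holds because $e^{\theta u_i}\nu(z_i)\ge1$. Rows within a cluster coincide, and rows of different clusters are compared through $o$. So $\M$ is $\theta$-private. From $A_i$ it errs by more than $r$ with probability at most $e^{-\theta u_i}$.

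\emph{Part (b).} Choose $\alpha$ with $\max\{1,\alpha_0\}<\alpha<\lambda$, so that $(1-\theta)\alpha<1$. Let $a=\alpha r$, and take $N=\lfloor e^{\theta a}/2\rfloor$ clusters with $u_i=a$ and $w_i=1/N$. As $r\to\infty$,
\begin{equation}\label{eq:near}
e^{a-r}/N\sim2e^{((1-\theta)\alpha-1)r}\to0,
\end{equation}
so~\eqref{eq:family} holds for large $r$. Then $D_\beta=a$, while $\AvgD(\M)\le r+2ae^{-\theta a}$. The ratio of these two quantities tends to $\alpha>\alpha_0$.

\emph{Part (a) for $\theta\ge1$.} Use the same spaces with $\alpha>\max\{1,\kappa\}$. The left side of~\eqref{eq:main} is $1$ and the right side tends to $0$.

\emph{Part (a) for $\theta<1$ and $\kappa<\lambda^2$.} Choose $\kappa'$ with $\max\{\kappa,\lambda\}<\kappa'<\lambda^2$. Since $(1-\theta)\lambda^2=1+\theta\lambda$, there is an $\alpha\in(1,\lambda)$ with $(1-\theta)\kappa'<1+\theta\alpha$. Let $a=\alpha r$ and $b=\kappa'r$. Take $\lfloor e^{\theta b}/2\rfloor$ far clusters with $u_i=b$ and $w_i=e^{r-b}/4$. Their total mass is
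\[
q\sim\tfrac18e^{(1-(1-\theta)\kappa')r},
\]
which tends to $0$ because $\kappa'>\lambda$. Add $N=\lfloor e^{\theta a}/2\rfloor$ near clusters with $u_i=a$ and $w_i=(1-q)/N$. By~\eqref{eq:near}, condition~\eqref{eq:family} holds for large $r$. Now $\PP[d(X,Y)>\kappa r]\ge q$ and $\PP[d(X,Z)>r]\le e^{-\theta a}$, while
\[
q\,e^{\theta a}\sim\tfrac18e^{(1+\theta\alpha-(1-\theta)\kappa')r}\to\infty .
\]

\emph{Part (a) for $\kappa<3$.} Choose $r\ge3$ with $3r-1>\kappa r$, and let $n=\lceil e^r\rceil$. Take the shortest-path metric of the graph on $o,x_1,\dots,x_n,z^*,x^*$ with edges $ox_i$ of length $r-1$, edges $x_iz^*$ of length $r$, and an edge $z^*x^*$ of length $r$. Then $d(o,x^*)=3r-1$, and $d(x_i,x_j)=2r-2$ for $i\ne j$. Let $\pi(x^*)=e^{-3r}$, and spread the remaining mass uniformly over the $x_i$.

Let $c$ be the point mass at $o$. The point $x^*$ contributes at most $e^{-1}$ to any value of $G_c$. The points $x_i$ together contribute at most $e^{-1}$ to each of $G_c(z^*)$ and $G_c(x^*)$, and at most $e^{r-1}/n+e^{-(r-1)}\le e^{-1}+e^{-2}$ to $G_c(x_j)$. So $G_c\le2e^{-1}+e^{-2}<1$ away from $o$, and BA always reports $o$. Its error exceeds $\kappa r$ with positive probability. The mechanism that always reports $z^*$ is $\theta$-private, and its error exceeds $r$ with probability zero.

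\emph{Part (c).} Here $\theta<2$. Take $\X=\{0,L,2L\}\subset\mathbb R$, with $\pi$ uniform on $\{0,2L\}$. For $c=\pi$ we have $G_c(0)=G_c(2L)=1$ and $G_c(L)=1/\cosh L<1$. So $c$ is a minimizer. It is the only one, because $F$ is strictly convex on the distributions supported on $\{0,2L\}$. Hence $D_\beta\le2Le^{-2L}$. On the other hand, comparing both rows with that of the midpoint shows that every $\theta$-private $\M$ has
\[
\AvgD(\M)\ge e^{-\theta L}\sum_z\M_{Lz}\,\frac{d(0,z)+d(2L,z)}2=Le^{-\theta L}.
\]
The ratio $\OPT(\epsilon)/D_\beta$ is at least $e^{(2-\theta)L}/2$, which is unbounded in $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Take $\X=\{0,1,L\}\subset\mathbb R$ with $L$ large, and let $\pi$ be uniform on $\{0,L\}$. Consider the mechanism that treats $0$ and $1$ alike and reports the nearer of $0$ and $L$ with odds $e^{\epsilon(L-1)}:1$ against the other. It is $\epsilon$-private, so $\OPT(\epsilon)\le Le^{-\epsilon(L-1)}$.

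Suppose that $\C=\C^c$ has average distortion at most $K\,\OPT(\epsilon)$. Nonzero distances are at least $1$, so $1-\C_{00}$ and $1-\C_{LL}$ are at most $\xi=2KLe^{-\epsilon(L-1)}$. For large $L$ this forces $c(0),c(L)>0$, and
\[
e^{-2\beta L}=\frac{\C_{0L}\C_{L0}}{\C_{00}\C_{LL}}\le\frac{\xi^2}{(1-\xi)^2}.
\]
Hence $\beta\ge\epsilon-o(1)$ as $L\to\infty$, uniformly in $c$ and $\beta$. Next, $S_c(1)/S_c(0)=e^{-\beta}\C_{00}+e^{\beta}(1-\C_{00})$, so
\[
\frac{\C_{0L}}{\C_{1L}}=e^{-\beta}\frac{S_c(1)}{S_c(0)}\le e^{-2\beta}+\xi\le e^{-2\epsilon}+o(1).
\]
For large $L$ this is less than $e^{-\epsilon'}$, so $\C$ is not $\epsilon'$-private.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
We use the following property of expanders (see~\cite{LLR}). There are a constant $A$ and arbitrarily large connected graphs of bounded degree such that, for every map $f$ from the vertices to $\ell_1$, the average of $\|f(x)-f(x')\|_1$ over all pairs is at most $A$ times its maximum over the edges.

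Give each edge length $1/(4A\epsilon')$ and take the shortest-path metric. Adjacent rows of an $\epsilon'$-private $\mathcal N$ are at total variation distance at most $1-e^{-1/(4A)}\le1/(4A)$. The average over all pairs of rows is then at most $1/4$, so at least half of the pairs are at total variation distance at most $1/2$. Since the degree is bounded, one such pair $x,x'$ has $d(x,x')=L\ge L_0$, for any prescribed $L_0$, once the graph is large enough.

Let $\pi$ be uniform on $\{x,x'\}$ and let $\M=\mathcal N\mathcal R$. Remapping does not increase total variation, so
\[
\AvgD(\M)\ge\frac12\sum_z\min\{\M_{xz},\M_{x'z}\}\big(d(x,z)+d(x',z)\big)\ge\frac L4 .
\]
The elastic mechanism with mass $\pi$ and $\beta=\epsilon/2$ shows that $\OPT(\epsilon)\le Le^{-\epsilon L/2}$. It remains to choose $L_0$ with $e^{\epsilon L_0/2}>4K$.
\end{proof}

\end{document}
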